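# Structural Totality for Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bogaerts et al. (2024) proved that stratified higher-order logic programs have a two-valued well-founded model, which is their unique stable model. We extend this theorem, for the same semantics, to the largest class of programs that can be recognized from their *skeleton*. The skeleton forgets individual arguments, equalities and facts, and treats input predicates and body-only predicate variables as unknown relations. We introduce *stratified annotations*, which allow a predicate to be passed as an argument inside its own recursion. We prove that a predicate is two-valued in the well-founded model of every program with a given skeleton, for all inputs, if and only if a stratified annotation certifies it. Sufficiency holds over arbitrary universes, and necessity already holds over finite ones. For a given predicate, the condition is decidable in polynomial time for second-order programs, and it is $(m-1)$-EXPTIME-complete for skeletons of order at most $m$, for each $m\ge2$.

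*Keywords:* Higher-Order Logic Programming, Stratification, Well-Founded Semantics, Stable Model Semantics.

## 1 Introduction

Recent work has given higher-order logic programs with negation both a stable model semantics and a well-founded semantics, by means of Approximation Fixpoint Theory (AFT) (Bogaerts et al. 2024). Theorems 7.3 and 7.4 of that paper show that the two semantics select the same, single, two-valued model when the program is *stratified*. The same notion of stratification is used in the later studies of expressive power (Charalambidis et al. 2025; 2026b) and of equilibrium models (Charalambidis et al. 2026a).

This notion is restrictive. A higher-order predicate may hide a negation, so every predicate constant that occurs inside an argument is required to belong to a lower stratum. Recursion through a user-defined quantifier is therefore excluded, and so is a fixpoint combinator. It is natural to ask how much of this restriction is needed.

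In this paper we answer the question exactly, for criteria that depend only on the skeleton of a program. The skeleton retains the predicates, the negations and the pattern of higher-order application. It forgets individuals and facts, and it replaces input predicates and body-only predicate variables by a placeholder. Adapting a notion of Papadimitriou and Yannakakis (1997), we call a predicate *structurally total* if it is two-valued in the well-founded model of every program with the same skeleton, for all inputs. We show that the following are equivalent (Theorem 6.1):

- the predicate is structurally total;
- it is certified by a *stratified annotation*, which splits predicates and their arguments into copies with signs and levels;
- it cannot reach a cycle through negation in a finite *context graph*.

Ordinary stratification is the special case in which each predicate has one copy and each argument has both signs. We thus weaken the hypothesis of the stratification theorem, make it apply to one predicate at a time, and prove a converse. We also determine the complexity of the condition (Theorem 6.2).

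The main difficulty is that different copies of a predicate are evaluated at different levels, although the program contains only one predicate. We have to prove that the copies agree, even on the unintended arguments that arise when a partial relation is completed in every possible way. We do so with a hierarchy of logical relations that stabilizes at the order of the program.

Section 2 gives an example and Section 3 recalls the language. Sections 4 and 5 present the two criteria, and Section 6 the characterization. The proofs are in the appendices.

## 2 A Motivating Example

Listing 1 computes the grounded extension of an argumentation framework, given by the input predicates `arg` and `att`. It is a variation on an example of Bogaerts et al. (2024).

*Listing 1: The grounded extension, using a fixpoint combinator.*
```
lfp F X        ← F (lfp F) X.
attacks S X    ← S Y, att Y X.
nondefends S X ← att Y X, ~(attacks S Y).
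defends S X    ← arg X, ~(nondefends S X).
grounded X     ← lfp defends X.
```

The program is not stratified. Its well-founded model is not even two-valued, because `lfp F X` is undefined when `F` is set complementation.

However, `attacks` uses `S` positively, `nondefends` uses it negatively, and `defends` uses it positively again. The only call of `lfp` that matters to `grounded` therefore has a monotone argument. Our results show that `grounded` is two-valued for every framework, finite or infinite.

If the first and last rules are replaced by `grounded X ← defends grounded X`, the program is still not stratified. In this case our results show that it has a unique stable model.

## 3 $\mathcal{HOL}$ Programs and Their Skeletons

We use the language $\mathcal{HOL}$ of Bogaerts et al. (2024). Predicate types are $\pi::=o\mid\rho\to\pi$, where $\rho::=\iota\mid\pi$. Terms are built from typed constants and variables by application. A rule has the form $p\,R_1\cdots R_n\leftarrow L_1,\dots,L_r$, where the $R_i$ are distinct variables. Each literal is a term $E$ of type $o$, its negation ${\sim}E$, or a possibly negated equality of individuals. We write the first two forms as $\delta E$, with a sign $\delta\in\{+,-\}$. Signs are multiplied as usual. A program is a finite set of rules.

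We allow some predicate constants to be declared as *inputs*. These do not occur in heads, and the other predicate constants are called *defined*. A *parameter* is an input constant, or a predicate variable that does not occur in the head of its rule. An *instance* consists of a non-empty universe $U$ containing the individual constants, and a two-valued value for each input. The original setting is the case of the Herbrand universe and no inputs.

Fix an instance. Let $[\![\iota]\!]=U$ and $[\![o]\!]=\{\mathit{false}<\mathit{true}\}$, and let $[\![\rho\to\pi]\!]$ be the set of all functions from $[\![\rho]\!]$ to $[\![\pi]\!]$, ordered pointwise. An interpretation assigns such a value to each defined constant. We also view it as a set of atoms $p\,\bar d$.

A three-valued interpretation is a pair $(I,J)$ with $I\le J$. We write $(I,J)\preceq(I',J')$ if $I\le I'$ and $J'\le J$. Given $(I,J)$ and two-valued values for the variables, each term denotes an interval $[\![E]\!]=[\mathrm{lo}(E),\mathrm{hi}(E)]$. A defined constant $p$ denotes $[I(p),J(p)]$, the other symbols denote singletons, and

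$$\mathrm{lo}(E_1E_2)=\bigwedge_{d\in[\![E_2]\!]}\mathrm{lo}(E_1)(d),\qquad \mathrm{hi}(E_1E_2)=\bigvee_{d\in[\![E_2]\!]}\mathrm{hi}(E_1)(d).\tag{1}$$

Negation maps $[x,y]$ to $[\neg y,\neg x]$, and equalities are evaluated classically.

The approximator $A=(A_1,A_2)$ is defined as follows. An atom $p\,\bar d$ belongs to $A_1(I,J)$ if, for some rule for $p$ and some assignment that maps the head variables to $\bar d$, every literal has lower end *true*. The set $A_2(I,J)$ is defined in the same way with upper ends. This is the operator of Bogaerts et al. (2024, Definitions 5.3, 5.5 and 6.2), written with intervals. It is $\preceq$-monotone, and $A(K,K)=(T(K),T(K))$, where $T$ is the two-valued immediate consequence operator.

We use the following notions and facts from AFT (Denecker et al. 2004).

- A *three-valued stable model* is a fixpoint $(I,J)$ of $A$ such that $I$ is the least $X\le J$ with $A_1(X,J)\le X$, and $J$ is the least $Y\ge I$ with $A_2(I,Y)\le Y$. It is a *stable model* if $I=J$.
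- There is a $\preceq$-least three-valued stable model, the *well-founded model*. It is the limit of a $\preceq$-increasing sequence $(I_\alpha,J_\alpha)$ that starts at $(\bot,\top)$. Here $I_{\alpha+1}$ is the least pre-fixpoint of $A_1(\cdot,J_\alpha)$ on $[\bot,J_\alpha]$, and $J_{\alpha+1}$ is the least pre-fixpoint of $A_2(I_\alpha,\cdot)$ on $[I_\alpha,\top]$.

**Definition 3.1.** The *erasure* of a predicate type is obtained by deleting every "$\iota\to$". The erasure of a rule is obtained by deleting its individual arguments and its equality literals, and replacing each parameter by a symbol $*$ of the corresponding erased type. The *skeleton* of a program consists of its defined constants, with their erased types, and the set of its erased rules that have a non-empty body, up to renaming of variables. A *link* $p\,\bar R\leftarrow\delta E$ consists of the head and one literal of an erased rule.

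**Definition 3.2.** A defined constant $p$ of a program $\mathsf P$ is *structurally total* if $p$ is two-valued in the well-founded model of every instance of every program that has the skeleton of $\mathsf P$.

We measure order after erasure: $\mathrm{ord}(o)=0$, $\mathrm{ord}(\iota\to\pi)=\mathrm{ord}(\pi)$, and $\mathrm{ord}(\pi'\to\pi)=\max(\mathrm{ord}(\pi')+1,\mathrm{ord}(\pi))$. The order of a skeleton is the largest order of its symbols. First-order programs have skeletons of order $0$, and second-order programs have skeletons of order at most $1$.

## 4 Stratified Annotations

In this section we define the generalization of stratification. An annotated type records the different ways in which a predicate may use each argument.

**Definition 4.1.** A *variance* is a non-empty set of signs, written $+$, $-$ or $\pm$. The *annotations* of a predicate type are defined as follows.

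- $o$ annotates $o$.
- $\iota\to\tau$ annotates $\iota\to\pi$ if $\tau$ annotates $\pi$.
- $\langle\tau_1^{v_1},\dots,\tau_r^{v_r}\rangle\to\tau$ annotates $\pi'\to\pi$ if $r\ge0$, each $v_i$ is a variance, each $\tau_i$ annotates $\pi'$, and $\tau$ annotates $\pi$.

The list in angle brackets is a *slot*, and its members are *entries*. Repetitions are allowed. An annotated type has one slot for each predicate argument.

An annotated type is *plain* if each slot has exactly one entry, which has variance $\pm$ and a plain type. It is *opaque* if each slot has a first entry, which has variance $\pm$ and a testable type. It is *testable* if all entries of all its slots have opaque types.

These notions are defined by induction on the order, and plain types are both opaque and testable. Intuitively, an opaque type promises nothing about the predicate, and a testable type assumes nothing about its arguments.

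Suppose that each predicate symbol has some *copies*, each with an annotation of its type.

**Definition 4.2.** *Annotated terms*, and the signs with which copies occur in them, are defined as follows.

- A copy of a symbol annotates that symbol, and occurs in itself with sign $+$.
- If $t:\iota\to\tau$ annotates $E$ and $u$ is an individual term, then $t\,u:\tau$ annotates $E\,u$. It has the occurrences of $t$.
- Let $t_0:\langle\tau_1^{v_1},\dots,\tau_r^{v_r}\rangle\to\tau$ annotate $E_0$, and let each $t_i:\tau_i$, $1\le i\le r$, annotate $E_1$. Then $t_0\langle t_1,\dots,t_r\rangle:\tau$ annotates $E_0E_1$. It has the occurrences of $t_0$. In addition, a copy that occurs in $t_i$ with sign $\varepsilon$ occurs in it with sign $\delta\varepsilon$, for every $\delta\in v_i$.

In an annotated literal ${\sim}t$, all signs of $t$ are reversed.

**Definition 4.3.** An *annotation of a program* gives finitely many copies, possibly none, to each defined constant. For each copy $p'$ of a constant $p$, it also annotates every non-equality literal of every rule for $p$, subject to two conditions.

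1. The copies of a head predicate variable are the entries of the corresponding slot of the type of $p'$. Each may occur only with signs in its variance.
2. A parameter has one copy for each opaque annotation of its type. These may occur with any sign.

We write $p'\xrightarrow{\varepsilon}q'$ if the copy $q'$ of a defined constant occurs with sign $\varepsilon$ in one of these literals.

The annotation is *stratified* if the copies can be given levels $S(p')\in\mathbb N$ such that $p'\xrightarrow{+}q'$ implies $S(q')\le S(p')$, and $p'\xrightarrow{-}q'$ implies $S(q')<S(p')$. A constant is *certified* if it has a copy of testable type in some stratified annotation.

Every program has a *plain annotation*, in which only plain copies are used and each constant has exactly one. In it, the leftmost symbol of a literal has the sign of the literal, and every symbol inside an argument has both signs. Hence a program is stratified in the sense of Bogaerts et al. (2024, Definition 7.1) exactly when its plain annotation is stratified. The next theorem therefore contains their Theorem 7.4.

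**Theorem 4.1.** *Let $p$ be certified in $\mathsf P$. For every instance of $\mathsf P$ there is a two-valued relation $d$ such that $I(p)=J(p)=d$ in every three-valued stable model $(I,J)$.*

For Listing 1, put $\xi=\iota\to o$ and $\tau_\varepsilon=\langle\xi^\varepsilon\rangle\to\xi$. The following copies form a stratified annotation. All their types except the last are testable.

| constant | `attacks` | `nondefends` | `defends` | `grounded` | `lfp` |
|---|---|---|---|---|---|
| type | $\tau_+$ | $\tau_-$ | $\tau_+$ | $\xi$ | $\langle\tau_+^{\,+}\rangle\to\xi$ |
| level | 0 | 1 | 2 | 2 | 0 |

## 5 The Context Graph

We now associate a finite graph with a skeleton. From it we obtain either a stratified annotation or a program with an undefined atom. All types in this section are erased.

**Definition 5.1.** For $\sigma=\sigma_1\to\dots\to\sigma_n\to o$ we define finite lattices $C_\sigma$ and $B_\sigma$ by induction.

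- The *contexts* are the elements of $C_\sigma=B_{\sigma_1}\times\dots\times B_{\sigma_n}$.
- A *probe* is a triple $(i,\varepsilon,b)$, where $1\le i\le n$, $\varepsilon$ is a sign, and $b\in C_{\sigma_i}$.
- A *behaviour* $v\in B_\sigma$ is a monotone map from $C_\sigma$ to sets of probes that are downward closed in $b$. Behaviours are ordered by pointwise inclusion.

We write $\top$ for the greatest behaviour and for the greatest context. Application is defined by
$$(v\cdot a)(c)=\{(i-1,\varepsilon,b)\mid(i,\varepsilon,b)\in v(a,c),\ i>1\}.$$

The intended reading of $(i,\varepsilon,b)\in v(c)$ is this: when its arguments have behaviours $c$, the predicate may consult its $i$-th argument with sign $\varepsilon$, passing it arguments with behaviours $b$.

An *environment* $\gamma$ assigns behaviours to the defined constants and the head variables. We extend it to terms by $\gamma(*)=\top$ and $\gamma(E_1E_2)=\gamma(E_1)\cdot\gamma(E_2)$.

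**Definition 5.2.** Let $E=h\,E_1\cdots E_r$ have type $\sigma$, where $h$ is a symbol. For $c\in C_\sigma$, put $\hat c=(\gamma(E_1),\dots,\gamma(E_r),c)$. The set $\mathrm{Calls}_\gamma(E,c)$ consists of

- the triple $(h,+,\hat c)$, and
- all $(h',\delta\varepsilon,b')$ such that $(i,\delta,b)\in\gamma(h)(\hat c)$ and $(h',\varepsilon,b')\in\mathrm{Calls}_\gamma(E_i,b)$, for some $i\le r$ and some $b$.

We omit $c$ when $\sigma=o$.

Induction on $E$ gives the following monotonicity property.

> **(M)** If $\gamma\le\gamma'$, $c\le c'$ and $(h,\varepsilon,b)\in\mathrm{Calls}_\gamma(E,c)$, then $(h,\varepsilon,b')\in\mathrm{Calls}_{\gamma'}(E,c')$ for some $b'\ge b$.

Indeed, $\hat c$ can only grow, so every probe that was available remains available.

We next compute the behaviours of the constants. Let $\beta^0$ give every defined constant the least behaviour. Write $(\beta^s,c)$ for the environment that extends $\beta^s$ by mapping the head variables $\bar R$ to $c$, and put

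$$\beta^{s+1}(p)(c)=\{(i,\delta\varepsilon,b)\mid p\,\bar R\leftarrow\delta E\text{ is a link},\ (R_i,\varepsilon,b')\in\mathrm{Calls}_{(\beta^s,c)}(E),\ b\le b'\}.$$

By (M), these are behaviours and the sequence is increasing. So it reaches a fixpoint $\beta=\beta^\ell=\beta^{\ell+1}$.

**Definition 5.3.** The nodes of the *context graph* are the pairs $(p,c)$, where $p:\sigma$ is a defined constant and $c\in C_\sigma$. There is an edge of sign $\delta\varepsilon$ from $(p,c)$ to $(q,b)$ whenever $p\,\bar R\leftarrow\delta E$ is a link and $(q,\varepsilon,b)\in\mathrm{Calls}_{(\beta,c)}(E)$. A node is *bad* if it can reach a cycle that contains a negative edge.

At order $0$ this is the usual dependency graph. In general, if $c\le c'$, then by (M) every path from $(p,c)$ is matched by a path from $(p,c')$ with the same signs. Thus the bad nodes are closed upwards.

**Theorem 5.1.** *If $(p,\top)$ is not bad, then $p$ is certified.*

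**Theorem 5.2.** *If $(p,\top)$ is bad, then some program $\mathsf Q$ with the same skeleton has an instance, over its finite Herbrand universe, whose well-founded model leaves an atom of $p$ undefined. If the skeleton does not contain $*$, then $\mathsf Q$ has no inputs.*

## 6 The Characterization and Its Complexity

The preceding results combine into our main theorem.

**Theorem 6.1.** *For a defined constant $p$ of a program $\mathsf P$, the following are equivalent.*

1. *$p$ is structurally total.*
2. *The condition of Definition 3.2 holds for all instances with a finite universe.*
3. *$p$ is certified.*
4. *The node $(p,\top)$ of the context graph is not bad.*

**Corollary 6.1.** *Suppose that no cycle of the context graph of $\mathsf P$ contains a negative edge. Then every instance of $\mathsf P$ has a two-valued well-founded model, which is its unique stable model. No weaker condition on the skeleton guarantees a two-valued well-founded model for all instances.*

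In the next theorem, the types of all symbols are part of the input.

**Theorem 6.2.** *Consider the problem of deciding whether a given defined constant of a given program is structurally total. For skeletons of order at most $1$, it is solvable in polynomial time. For each fixed $m\ge2$, it is $(m-1)$-EXPTIME-complete for skeletons of order at most $m$.*

## 7 Additional Examples

**Hidden negations that cancel.** Consider the program
```
neg X ← ~X.      twice F X ← F (F X).      p ← twice neg p.
```
Give `neg` a copy of type $\eta=\langle o^-\rangle\to o$. Give `twice` a plain copy and a copy of type $\langle\eta^\pm\rangle\to\langle o^+\rangle\to o$. Put these at level $0$ and `p` at level $1$. All three constants are then certified.

**A predicate that needs two levels.** Consider the program
```
p F ← F q.      q ← p id.      id X ← X.
```
A testable copy of `p` depends negatively on `q`, and `q` depends on `p`. So one copy per constant is not enough. Let $\eta=\langle o^+\rangle\to o$. At level $0$ put `q`, a copy of `id` of type $\eta$, and a copy of `p` of type $\langle\eta^+\rangle\to o$. At level $1$ put a plain copy of `p`. Again all constants are certified.

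**What the skeleton does not see.** The program `p ← R p` has a two-valued well-founded model, since `R` may be chosen constantly true. Yet `p` is not structurally total: the program has the same skeleton as `p ← r p` with an input `r`, and `r` may be negation. Programs whose totality depends on the data, such as a recursion through negation on ever smaller graphs, also lie outside our class.

## 8 Related and Future Work

Stratification is due to Apt et al. (1988). Skeletons and structural totality were introduced for first-order Datalog by Papadimitriou and Yannakakis (1997), who studied when the structure of a program guarantees a two-valued model. At order $0$ our criterion is ordinary stratification, and we claim no novelty for that case.

For the higher-order AFT semantics, the strongest earlier criterion that we know of is that of Bogaerts et al. (2024). Charalambidis et al. (2026a) prove uniqueness for the same class under an equilibrium semantics. Our result does not transfer to that semantics: they observe that `p ← neg (neg p)` has two equilibrium models. Rondogiannis and Symeonidou (2017) treat stratified and locally stratified programs under a different semantics, based on ground instantiation.

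Several of our tools have predecessors. Variances on arguments come from higher-order fixpoint logic (Viswanathan and Viswanathan 2004), and Lozes (2015) duplicates arguments in that logic in order to eliminate negation. Using one symbol at several refined types, and computing finite abstractions of higher-order functions, are central ideas of higher-order model checking (Kobayashi and Ong 2009; Kobayashi 2013). The induction on order in Appendix A is inspired by the extensionality proof of Bezem (1999). Our lower bound uses a theorem of Kobayashi and Ong (2011).

Two questions remain. First, the upper bounds of Theorem 6.2 also apply to the question whether *all* constants are structurally total, but our lower bound concerns one given constant. Second, a finer skeleton could distinguish body-only predicate variables from inputs. Theorem 4.1 would still give a sufficient condition, but the last example of Section 7 shows that it would no longer be necessary.

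## Appendix A Proofs of Section 4

We evaluate the copies level by level and prove that copies of the same constant agree. We then show that their values constrain every three-valued stable model.

Fix an instance. Each annotated type $\tau$ has a complete lattice $[\![\tau]\!]$. The definition is as for ordinary types, except that $[\![\langle\tau_1^{v_1},\dots,\tau_r^{v_r}\rangle\to\tau]\!]$ consists of *all* functions from $[\![\tau_1]\!]\times\dots\times[\![\tau_r]\!]$ to $[\![\tau]\!]$. We identify the lattice of the plain annotation of $\pi$ with $[\![\pi]\!]$. Elements are always considered together with their annotated type.

A complete *argument list* for $\tau$ has an individual for each individual position and a tuple for each slot. A *signed set* $a$ is a pair of sets $(a^+,a^-)$. We regard a tuple $a$ for a slot as a signed set, with $a^\varepsilon=\{a_i\mid\varepsilon\in v_i\}$. A relation is said to hold between two sets if it holds for all pairs of their members.

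**Definition A.1.** For all $k\ge0$ we define a relation $\sqsubseteq_k$ between elements of any two annotations of the same type, by induction on the order of that type. For signed sets $a$ and $b$:

- $(a,b)$ is *$k$-aligned* if $a^+\sqsubseteq_kb^+$ and $b^-\sqsubseteq_ka^-$;
- $a$ is *left $k$-coherent* if $a^+\sqsubseteq_ja^-$ for all $j<k$;
- $b$ is *right $k$-coherent* if $b^-\sqsubseteq_jb^+$ for all $j<k$;
- $(a,b)$ is *$k$-matched* if all three conditions hold.

Two argument lists are $k$-matched if their individuals are equal and their corresponding tuples are $k$-matched. Finally, $x\sqsubseteq_ky$ means that $x\,\bar a\le y\,\bar b$ for all $k$-matched lists $(\bar a,\bar b)$.

**Lemma A.1.**

1. *If $x'\le x\sqsubseteq_ky\le y'$, then $x'\sqsubseteq_ky'$. If $X\subseteq[\![\tau]\!]$, $Y\subseteq[\![\tau']\!]$ and $X\sqsubseteq_kY$, then $\bigvee X\sqsubseteq_k\bigwedge Y$.*
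2. *Between plain elements, $\sqsubseteq_k$ is $\le$. Tuples for plain slots are left and right $k$-coherent.*
3. *On annotations of $\pi$, the relations $\sqsubseteq_k$ with $k\ge\mathrm{ord}(\pi)$ coincide. For such $k$ and any sets $X,Y$ of elements of annotations of $\pi$, we have $X\sqsubseteq_kY$ if and only if $X\sqsubseteq_kd\sqsubseteq_kY$ for some $d\in[\![\pi]\!]$.*

*Proof.* Statement 1 holds because order, joins and meets are pointwise. Statement 2 follows by induction on the order, since two plain tuples are then matched exactly when they are equal.

We prove Statement 3 by induction on $\mathrm{ord}(\pi)$. Let $k\ge\mathrm{ord}(\pi)$. On the predicate argument types of $\pi$, all $\sqsubseteq_j$ with $j\ge\mathrm{ord}(\pi)-1$ coincide. Hence alignment of tuples does not depend on $k$, and a coherence condition holds for all $j<k$ exactly when it holds for all $j$. This proves the first claim.

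Now let $a$ be a left coherent tuple and $b$ a right coherent tuple for the same argument position. We have just seen that $a^+\sqsubseteq_ka^-$ and $b^-\sqsubseteq_kb^+$. So $(a,b)$ is aligned exactly when
$$a^+\cup b^-\ \sqsubseteq_k\ a^-\cup b^+.$$
By the induction hypothesis, this holds exactly when some plain $e$ lies between the two sets, that is, when $(a,e)$ and $(e,b)$ are both aligned. Therefore:

> Lists $(\bar a,\bar b)$ are $k$-matched if and only if $(\bar a,\bar e)$ and $(\bar e,\bar b)$ are $k$-matched for some plain list $\bar e$.

If $x\sqsubseteq_kd\sqsubseteq_ky$ and $(\bar a,\bar b)$ is matched, such an $\bar e$ gives $x\,\bar a\le d\,\bar e\le y\,\bar b$. Conversely, suppose that $X\sqsubseteq_kY$, and define
$$d\,\bar e=\bigvee\{x\,\bar a\mid x\in X,\ (\bar a,\bar e)\text{ is $k$-matched}\}.$$
Then $X\sqsubseteq_kd$. If $y\in Y$ and $(\bar e,\bar b)$ is matched, every $\bar a$ in this join is matched with $\bar b$. Hence $d\,\bar e\le y\,\bar b$. ∎

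We define maps ${\uparrow_\tau}:[\![\pi]\!]\to[\![\tau]\!]$ for opaque $\tau$, and ${\downarrow}:[\![\tau]\!]\to[\![\pi]\!]$ for testable $\tau$, by induction on the order. Individual arguments are passed on unchanged.

- The function ${\uparrow_\tau}d$ replaces each tuple $a$ by ${\downarrow}a_1$, and then applies $d$.
- The function ${\downarrow}x$ replaces each predicate argument $e$ by the tuple $({\uparrow_{\tau_1}}e,\dots,{\uparrow_{\tau_r}}e)$ for the corresponding slot, and then applies $x$.

On plain types both maps are the identity.

**Lemma A.2.** *For all $k$ and all opaque annotations $\tau,\tau'$ of the type of $d$, we have ${\uparrow_\tau}d\sqsubseteq_k{\uparrow_{\tau'}}d$. If $x$ and $y$ have testable types and $x\sqsubseteq_ky$, then ${\downarrow}x\le{\downarrow}y$.*

*Proof.* We use simultaneous induction on the order. For the first claim, let $a,b$ be matched tuples. Their first entries have variance $\pm$, so $a_1\sqsubseteq_kb_1$ and $b_1\sqsubseteq_ka_1$. Hence ${\downarrow}a_1={\downarrow}b_1$, and $d$ receives the same arguments on both sides. For the second claim, the tuples built from an argument $e$ on the two sides are $k$-matched, by the first claim at lower order for all $j\le k$. ∎

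Fix values for the individual variables. A *valuation* $\nu$ assigns to each copy of type $\tau$ a non-empty interval of $[\![\tau]\!]$. An annotated term $t$ then denotes an interval $[\![t]\!]_\nu$. It is computed by (1), where for $t_0\langle t_1,\dots,t_r\rangle$ the argument ranges over $[\![t_1]\!]_\nu\times\dots\times[\![t_r]\!]_\nu$.

We call $(t,\nu)$ a *side* in two cases. It is an *exact* side if all intervals of $\nu$ are singletons, and a *plain* side if $t$ uses only plain copies. For a symbol $h$, define the signed set $t[h]$ by letting $t[h]^\varepsilon$ be the union of the intervals $\nu(h')$, over the copies $h'$ of $h$ that occur in $t$ with sign $\varepsilon$.

A left side $(t,\nu)$ and a right side $(t',\nu')$ are *$k$-comparable* if the following hold for every symbol $h$:

- $(t[h],t'[h])$ is $k$-aligned;
- $t[h]$ is left $k$-coherent, unless the left side is plain;
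- $t'[h]$ is right $k$-coherent, unless the right side is plain.

**Lemma A.3.** *If two $k$-comparable sides annotate the same term $E$, then $[\![t]\!]_\nu\sqsubseteq_k[\![t']\!]_{\nu'}$.*

*Proof.* We use induction on $E$, for all $k$ and all sides at once. For a symbol, the claim follows from alignment. Application to an individual is immediate.

Let $t=t_0\langle t_1,\dots\rangle$ and $t'=t'_0\langle t'_1,\dots\rangle$, with variances $v_i$ and $v'_l$. We have $t_0[h]^\varepsilon\subseteq t[h]^\varepsilon$, and
$$t_i[h]^\varepsilon\subseteq t[h]^{\delta\varepsilon}\quad\text{for }\delta\in v_i.\tag{2}$$
The same holds for $t'$. Choose any $a_i\in[\![t_i]\!]_\nu$ and $b_l\in[\![t'_l]\!]_{\nu'}$. We show that the tuples $(a,b)$ are $k$-matched.

*Case 1: $+\in v_i$ and $+\in v'_l$.* By (2), $t_i$ and $t'_l$ are $k$-comparable. So $a_i\sqsubseteq_kb_l$.

*Case 2: $-\in v_i$ and $-\in v'_l$.* Reversing all signs and exchanging left and right preserves the conditions for comparability. By (2), $t'_l$ on the left and $t_i$ on the right are $k$-comparable. So $b_l\sqsubseteq_ka_i$.

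These two cases give alignment. On a plain side, coherence follows from Lemma A.1(2). Otherwise it follows from the next two cases, in which $j<k$.

*Case 3: the left side is not plain, $+\in v_i$ and $-\in v_l$.* By (2),
$$t_i[h]^+\cup t_l[h]^-\subseteq t[h]^+,\qquad t_i[h]^-\cup t_l[h]^+\subseteq t[h]^-.$$
Also $t[h]^+\sqsubseteq_{j'}t[h]^-$ for all $j'\le j$. These facts give every condition for $(t_i,\nu)$ and $(t_l,\nu)$ to be $j$-comparable. So $a_i\sqsubseteq_ja_l$.

*Case 4: the right side is not plain, $-\in v'_i$ and $+\in v'_l$.* Now $t'_i[h]^+\cup t'_l[h]^-\subseteq t'[h]^-$ and $t'_i[h]^-\cup t'_l[h]^+\subseteq t'[h]^+$. Right coherence gives $b_i\sqsubseteq_jb_l$ in the same way.

The induction hypothesis also gives $\mathrm{hi}(t_0)\sqsubseteq_k\mathrm{lo}(t'_0)$. Hence $\mathrm{hi}(t_0)(a)\sqsubseteq_k\mathrm{lo}(t'_0)(b)$ for all choices of $a$ and $b$. Equation (1) and Lemma A.1(1) complete the proof. ∎

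We lift this lemma to rules. Take an annotation of the program and a valuation $\nu$ of the copies of defined constants. For a copy $p'$, define the interval $\Phi(\nu)(p')$ just as $A$ was defined, using the annotated literals of $p'$. The copies of head variables take their values from the argument list. A parameter with value $d$ gives the value ${\uparrow_\tau}d$ to its copy of type $\tau$. For the plain annotation, $\Phi$ is $A$.

We call $(p',\nu)$ a side if $\nu$ is exact or the annotation is the plain one. We let $p'[q]^\varepsilon$ be the union of the $\nu(q')$ over the copies $q'$ of $q$ with $p'\xrightarrow{\varepsilon}q'$. Comparability is defined as before, with $q$ ranging over the defined constants. The two sides may come from different annotations of the program.

**Lemma A.4.** *If $p'$ and $p''$ are copies of the same constant, and the sides $(p',\nu)$ and $(p'',\nu')$ are $k$-comparable, then $\Phi(\nu)(p')\sqsubseteq_k\Phi(\nu')(p'')$.*

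*Proof.* Let $(\bar a,\bar b)$ be $k$-matched, and suppose that the upper end of $\Phi(\nu)(p')$ is true at $\bar a$. Choose a rule and values of its body-only variables that witness this. Use the same rule and the same values on the right.

The two annotations of each literal satisfy the conditions for $k$-comparability. For defined constants this is the hypothesis. For head variables it follows from the matching of $(\bar a,\bar b)$ and Definition 4.3(1). For parameters it follows from Lemma A.2.

For a positive literal, Lemma A.3 gives $\mathit{true}=\mathrm{hi}(t)\le\mathrm{lo}(t')$. For a negative literal, we exchange the sides as in Case 2 above, and obtain $\mathrm{hi}(t')\le\mathrm{lo}(t)=\mathit{false}$. Equalities have the same value on both sides. Thus the lower end of $\Phi(\nu')(p'')$ is true at $\bar b$. Lemma A.1(1) extends this comparison of ends to the intervals. ∎

Now fix a stratified annotation. We identify singletons with their elements, and define an exact valuation $N$ by induction on levels.

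For level $n$, let $N_n^\alpha$ agree with $N$ below level $n$. On copies of level $n$, start from $\bot$, take joins at limit ordinals, and put
$$N_n^{\alpha+1}(p')=N_n^\alpha(p')\vee\Phi(N_n^\alpha)(p').$$
No copy of a higher level is needed to evaluate this expression. The sequence is increasing, and its limit defines $N$ on level $n$. By construction,
$$\Phi(N)(p')\le N(p')\quad\text{for every copy }p'.\tag{3}$$

**Lemma A.5.** *For all $k$ and all copies $p',p''$ of the same constant, $N(p')\sqsubseteq_kN(p'')$.*

*Proof.* We use induction on $k$. For fixed $k$, we prove the claim for all copies with $S(p')\le m$ and $S(p'')\le n$, by induction on $m+n$. Only the case $S(p')=m$ is new.

We show by induction on $\alpha$ that $N_m^\alpha(p')\sqsubseteq_kN(p'')$ for all such pairs, over all constants. The initial and limit steps follow from Lemma A.1(1). For the successor step, we check that $(p',N_m^\alpha)$ and $(p'',N)$ are $k$-comparable.

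- *Positive alignment.* Positively occurring copies have levels at most $m$ and at most $n$, respectively. They are related by the hypothesis on $\alpha$ or by the hypothesis for $(m-1,n)$.
- *Negative alignment.* Negatively occurring copies have levels below $m$ and below $n$, so both have their final values. The hypothesis for $(n-1,m-1)$ relates them in the reverse direction.
- *Coherence.* The right side is coherent by the claim for $j<k$. On the left, negatively occurring copies have their final values, and positively occurring copies have at most their final values. So it is coherent by the same claim and Lemma A.1(1).

Lemma A.4 and (3) give $\Phi(N_m^\alpha)(p')\sqsubseteq_kN(p'')$. Taking the join with $N_m^\alpha(p')$ completes the step. ∎

**Lemma A.6.** *Let $(I,J)$ be a three-valued stable model. If $L\le I$, $L\le Y$ and $A_2(L,Y)\le Y$, then $J\le Y$.*

*Proof.* Put $K=I\wedge Y$. Since $(K,J)\preceq(I,J)$, we have $A_1(K,J)\le I$. Both $(K,J)$ and $(L,Y)$ are $\preceq(K,K)$, so
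$$A_1(K,J)\le T(K)\le A_2(L,Y)\le Y.$$
Hence $A_1(K,J)\le K$, and stability gives $I\le K\le Y$. Now $A_2(I,Y)\le A_2(L,Y)\le Y$, and stability gives $J\le Y$. ∎

**Proof of Theorem 4.1.** Let $k$ be the largest order of a defined constant, and write $\sqsubseteq$ for $\sqsubseteq_k$. By Lemmas A.5 and A.1(3), there is an interpretation $M$ such that $N(q')\sqsubseteq M(q)\sqsubseteq N(q')$ for every constant $q$ and every copy $q'$ of $q$.

Let $(I,J)$ be a three-valued stable model. We prove by induction on $n$ that
$$J(q)\sqsubseteq N(q')\sqsubseteq I(q)\tag{4}$$
for all copies $q'$ of level $n$. The exact sides used below are coherent by Lemma A.5, as in the proof of that lemma.

For the right half of (4), we show that $N_n^\alpha(q')\sqsubseteq I(q)$ by induction on $\alpha$. In the successor step, compare $(q',N_n^\alpha)$ with the plain side given by $(I,J)$. Positive alignment holds by the two induction hypotheses. Negative alignment is the left half of (4) at lower levels. Lemma A.4 gives $\Phi(N_n^\alpha)(q')\sqsubseteq A_1(I,J)(q)=I(q)$. Joins are handled by Lemma A.1(1).

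For the left half, define interpretations $L$ and $Y$ by
$$L(q)=\bigwedge\{d\mid N(q')\sqsubseteq d\text{ for all copies $q'$ of $q$ with }S(q')<n\},$$
$$Y(q)=\bigvee\{d\mid d\sqsubseteq N(q')\text{ for all copies $q'$ of $q$ with }S(q')\le n\}.$$
By Lemma A.1(1), $L(q)$ and $Y(q)$ belong to the sets that define them. We have $L\le M\le Y$, so $(L,Y)$ is a three-valued interpretation. The induction hypothesis gives $L\le I$.

For $S(q')\le n$, the plain side given by $(L,Y)$, on the left, is comparable with $(q',N)$. Positive alignment comes from the definition of $Y$, and negative alignment from that of $L$. Lemma A.4 and (3) give $A_2(L,Y)(q)\sqsubseteq N(q')$. Thus $A_2(L,Y)\le Y$. By Lemma A.6 we get $J\le Y$, which proves (4).

Finally, let $p'$ be a testable copy of $p$. Applying Lemma A.2 to (4) gives $J(p)\le{\downarrow}N(p')\le I(p)$. Since $I\le J$, both $I(p)$ and $J(p)$ equal ${\downarrow}N(p')$, which does not depend on $(I,J)$. ∎

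## Appendix B Proofs of Section 5

**Proof of Theorem 5.1.** For each erased type, fix an enumeration of its contexts that begins with $\top$. Let $\pi$ be a type with erasure $\sigma$, and let $v\in B_\sigma$ and $c\in C_\sigma$. We define an annotation $\theta(v,c)$ of $\pi$ by induction on the order. Its $i$-th slot has one entry for each context $b$ such that $\{\varepsilon\mid(i,\varepsilon,b)\in v(c)\}$ is non-empty, in the order of the enumeration. The entry has this set as its variance, and has type $\theta(c_i,b)$.

Each slot of $\theta(\top,c)$ begins with an entry $\theta(c_i,\top)^\pm$. Each entry of $\theta(v,\top)$ has a type $\theta(\top,b)$. So, by simultaneous induction, $\theta(\top,c)$ is opaque and $\theta(v,\top)$ is testable.

Take as the copies of $q$ the nodes $(q,c)$ that are not bad, with types $\theta(\beta(q),c)$. The level of such a node is the largest number of negative edges on a path that starts there. This number is finite, since no such path repeats a negative edge. The successors of such a node are not bad, and their levels satisfy the inequalities of Definition 4.3.

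Fix a copy $(q,c_0)$, and put $\gamma=(\beta,c_0)$. We suppress individual arguments. For $E=h\,E_1\cdots E_r$ and a context $c$, we construct an annotated term $t(E,c)$ of type $\theta(\gamma(E),c)$. For $h$ we use a copy of type $\theta(\gamma(h),\hat c)$, namely:

- the node $(h,\hat c)$, if $h$ is a defined constant;
- the entry indexed by $\hat c$ in the corresponding slot of $(q,c_0)$, if $h$ is a head variable;
- the copy of opaque type $\theta(\top,\hat c)$, if $h$ is a parameter.

For $i\le r$, we fill the entry indexed by $b$ in slot $i$ with $t(E_i,b)$. The remaining slots are those of $\theta(\gamma(E),c)$, by the definition of application of behaviours.

The signed occurrences in $t(E,c)$ correspond exactly to the triples in $\mathrm{Calls}_\gamma(E,c)$. It remains to check that the copies used for a literal $\delta E$ exist and have permitted signs. A call $(R_i,\varepsilon,b)$ gives $(i,\delta\varepsilon,b)\in\beta(q)(c_0)$, since $\beta$ is a fixpoint. So the required entry exists and its variance contains $\delta\varepsilon$. A call of a defined constant gives an edge from $(q,c_0)$ with the sign of the occurrence.

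We have therefore built a stratified annotation, and $(p,\top)$ is a testable copy of $p$. ∎

For Theorem 5.2 we construct a program whose individual arguments steer the evaluation along a path of the context graph. Put
$$o^\flat=\iota\to o,\qquad(\sigma\to\sigma')^\flat=\iota\to\sigma^\flat\to\sigma'^\flat.$$
The erasure of $\sigma^\flat$ is $\sigma$. We consider only the finitely many types that occur as parts of types in the skeleton. The universe consists of the following individual constants:

- the *modes* $\mathsf{yes}$, $\mathsf{no}$ and $\mathsf{run}$;
- the *stages* $0,\dots,\ell+1$;
- for each $\sigma$, the *labels* $(a,f)$, where $a\in B_\sigma$ and $f$ is either blank or a *flag* $(\varepsilon,b)$ with $b\in C_\sigma$.

A *list* for $\sigma=\sigma_1\to\dots\to\sigma_n\to o$ has the form $\bar x=(a_1,f_1),d_1,\dots,(a_n,f_n),d_n$, where $(a_i,f_i)$ is a label for $\sigma_i$ and $d_i\in[\![\sigma_i^\flat]\!]$. Its context is $c(\bar x)=(a_1,\dots,a_n)$. It is *blank* if it has no flag. Otherwise its *request* is the probe $(i,\varepsilon,b)$, where $f_i=(\varepsilon,b)$ is its last flag. We write $d[\bar x]$ for $d\,\bar x\,\mathsf{run}$. The sign $+$ acts on truth values as the identity, and $-$ acts as negation.

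**Definition B.1.** By induction on $\sigma$, a list is *valid* if each $d_i$ realizes $a_i$. An element $d\in[\![\sigma^\flat]\!]$ *realizes* $v\in B_\sigma$ if both of the following hold.

1. $d$ is true whenever its last argument is $\mathsf{yes}$, and false whenever it is $\mathsf{no}$.
2. For every valid $\bar x$ with a request $(i,\varepsilon,b)\in v(c(\bar x))$, there is a valid blank list $\bar y$ with $c(\bar y)\ge b$ such that $d[\bar x]=\varepsilon\cdot d_i[\bar y]$.

If $d$ realizes $v$ and $e$ realizes $a$, then $d\,(a,f)\,e$ realizes $v\cdot a$, whatever $f$ is. The reason is that a request is determined by the *last* flag.

Every type has an element $W_\sigma$ that realizes $\top$. To define it inductively, let $\bar w_\sigma$ be the blank list with behaviours $\top$ and values $W_{\sigma_i}$. Put $W_\sigma[\bar x]=\varepsilon\cdot d_i[\bar w_{\sigma_i}]$ when $\bar x$ has request $(i,\varepsilon,b)$. Let $W_\sigma$ be true in mode $\mathsf{yes}$, and false in all remaining cases. Since $\bar w_{\sigma_i}$ is valid and has context $\top$, this element realizes $\top$.

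A *$\gamma$-decoration* of an erased term inserts a label $(\gamma(G),f)$ before each argument subterm $G$. Suppose that each symbol $h$ is given a value that realizes $\gamma(h)$. By the remark on application, the value of every $\gamma$-decoration of $E$ then realizes $\gamma(E)$.

**Lemma B.1.** *Let $(h,\varepsilon,b)\in\mathrm{Calls}_\gamma(E,c)$. There is a $\gamma$-decoration $E^\flat$ with the following property. For all values of the symbols that realize $\gamma$, and every valid blank $\bar y$ with $c(\bar y)\ge c$, there is a valid blank $\bar z$ with $c(\bar z)\ge b$ such that $E^\flat[\bar y]=\varepsilon\cdot h[\bar z]$.*

*Proof.* We use induction on $E=h_0E_1\cdots E_r$. If the call is $(h_0,+,\hat c)$, use no flags. Take for $\bar z$ the decorated arguments followed by $\bar y$.

Otherwise the call comes from a probe $(i,\delta,b_0)\in\gamma(h_0)(\hat c)$ with $i\le r$ and a call $(h,\varepsilon',b)\in\mathrm{Calls}_\gamma(E_i,b_0)$, where $\varepsilon=\delta\varepsilon'$. Decorate $E_i$ by the induction hypothesis, and give its label the flag $(\delta,b_0)$. Use no other flags.

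The decorated arguments followed by $\bar y$ form a valid list, with request $(i,\delta,b_0)$ and context at least $\hat c$. The behaviour $\gamma(h_0)$ is monotone and $h_0$ realizes it. So $E^\flat[\bar y]=\delta\cdot E_i^\flat[\bar y']$ for some valid blank $\bar y'$ with $c(\bar y')\ge b_0$. The induction hypothesis now gives $\bar z$. ∎

**Proof of Theorem 5.2.** A node is bad exactly when it starts a path with infinitely many negative edges. Define the *distance* of a bad node as the least number of initial positive edges on such a path. At each bad node, choose the first edge of a path that attains this minimum.

The chosen edge leads to a bad node. It is negative if the distance is $0$. Otherwise it is positive and decreases the distance. By (M), enlarging the context preserves badness and does not increase the distance.

*The program.* In $\mathsf Q$, a defined constant $q$ of erased type $\sigma$ has type $\iota\to\sigma^\flat$. A decoration is taken *at stage $s$* by replacing each defined constant $q$ by $(q\,s)$, and each $*$ of type $\sigma$ by an input constant with value $W_\sigma$.

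All heads have the form $q\,X_0\,X_1R_1\cdots X_nR_n\,Y$. Each $q$ has a rule with body $Y\approx\mathsf{yes}$. The other operative rules use equalities to fix the stage $X_0$, the labels $X_1,\dots,X_n$, and the mode $Y\approx\mathsf{run}$.

Such a rule *follows* a call in a link $q\,\bar R\leftarrow\delta E$ at stage $s$ if the rest of its body is obtained as follows. Take an erased rule that contains the link. Replace $\delta E$ by $\delta(E^\flat\,\mathsf{run})$, with $E^\flat$ as in Lemma B.1. Decorate the other literals without flags, and apply the positive ones to $\mathsf{yes}$ and the negative ones to $\mathsf{no}$. Take all decorations at stage $s$. When the symbols realize their behaviours, the other literals are true.

We include two families of such rules.

- **(a)** For each $s\le\ell$ and each sequence of labels with context $c$ and request in $\beta^{s+1}(q)(c)$, there is one rule with head stage $s+1$. It follows, at stage $s$ and under $(\beta^s,c)$, a call that puts this request into $\beta^{s+1}(q)(c)$.
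- **(b)** For each bad node $(q,c)$, there is one rule with head stage $\ell+1$ and blank labels with context $c$. It follows, at stage $\ell+1$ and under $(\beta,c)$, a call that gives the chosen edge.

Finally, for each erased rule we add a rule with that erasure whose body contains the false equality $\mathsf{yes}\approx\mathsf{no}$. We use further equalities in these rules to mention every individual constant. Then $\mathsf Q$ has the given skeleton and the stated Herbrand universe. For each atom, at most one rule has all its equalities true.

*The rules of family (a).* Let $(I,J)$ be the well-founded model. Atoms in mode $\mathsf{yes}$ are true, and atoms to which no rule applies are false. A rule of family (a) with head stage $s+1$ mentions defined constants only in the form $(q\,s)$.

By induction on the stage, every atom to which no rule of family (b) applies is therefore two-valued, and its rule, if any, is evaluated classically. A second induction, using Lemma B.1, shows that $I(q)(s)$ realizes $\beta^s(q)$ for all $s\le\ell+1$.

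*The rules of family (b).* Let $Z$ be the set of atoms $q\,(\ell+1)\,\bar x\,\mathsf{run}$ such that $\bar x$ is valid and blank and $(q,c(\bar x))$ is bad. Each atom in $Z$ inherits the distance and the chosen edge of its node.

Suppose that an interpretation $K$ agrees with $I$ outside $Z$. Realization places no condition on blank lists in mode $\mathsf{run}$, so $K(q)(\ell+1)$ realizes $\beta(q)$. Lemma B.1 gives the following.

> **(★)** Let $z\in Z$ have a chosen edge of sign $\varepsilon$. Then $T(K)(z)=\varepsilon\cdot K(z')$ for some $z'\in Z$, which may depend on $K$. If $\varepsilon=+$, then $z'$ has a smaller distance than $z$.

*The atoms in $Z$ are undefined.* The sequence $(I_\alpha,J_\alpha)$ reaches $(I,J)$ after finitely many steps. We show by induction that $I_\alpha\cap Z=\emptyset$ and $Z\subseteq J_\alpha$. This is clear for $\alpha=0$. For the step, put $K_0=I\setminus Z$.

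Since $(K_0,J_\alpha)\preceq(I,J)$, we have $A_1(K_0,J_\alpha)\le I$. Let $z\in Z$. Take $K=K_0$ if its edge is positive, and $K=K_0\cup Z$ otherwise. Then $(K_0,J_\alpha)\preceq(K,K)$, and $T(K)(z)$ is false by (★). So $z\notin A_1(K_0,J_\alpha)$. It follows that $A_1(K_0,J_\alpha)\le K_0$, and hence $I_{\alpha+1}\le K_0$.

Suppose that some $z\in Z$ is not in $J_{\alpha+1}$, and take one of least distance. Let $K$ consist of $K_0$ and the atoms of $Z$ of smaller distance. Since $K_0\le J\le J_{\alpha+1}$, we have $I_\alpha\le K\le J_{\alpha+1}$. If the edge of $z$ is positive, then $T(K)(z)$ is true by (★). If it is negative, then $K\cap Z=\emptyset$, so $T(K)(z)$ is again true. But $T(K)\le A_2(I_\alpha,J_{\alpha+1})\le J_{\alpha+1}$, a contradiction.

Thus every atom of $Z$ is undefined. Since $(p,\top)$ is bad, $Z$ contains the atom $p\,(\ell+1)\,\bar w_\sigma\,\mathsf{run}$, where $\sigma$ is the erased type of $p$. ∎

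## Appendix C Proofs of Section 6

**Proof of Theorem 6.1.** Statement 1 clearly implies Statement 2. Statement 2 implies Statement 4 by Theorem 5.2, and Statement 4 implies Statement 3 by Theorem 5.1.

The conditions of Definition 4.3 ignore individual arguments, equalities and the identity of parameters. A stratified annotation therefore transfers to every program with the same skeleton: each literal is annotated like a literal of $\mathsf P$ with the same link. So Statement 3 implies Statement 1 by Theorem 4.1. ∎

**Proof of Corollary 6.1.** If there is no such cycle, all defined constants are certified. By Theorem 4.1, the well-founded model is two-valued and is the only three-valued stable model. Otherwise some node $(q,c)$ is bad. Then $(q,\top)$ is bad, and Theorem 5.2 applies. ∎

**Proof of Theorem 6.2.** *Upper bound.* Let $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Write $\mathrm{poly}$ for a polynomial in the size of the input.

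The lattice $B_o$ is a singleton, so a type of order $1$ has a single context. By induction, a type of order $j\ge1$ has at most $\exp_{j-1}(\mathrm{poly})$ contexts and probes. Its behaviours are therefore tables of size $\exp_{j-1}(\mathrm{poly})$, and there are at most $\exp_j(\mathrm{poly})$ of them.

Let the skeleton have order at most $m$, where $m\ge1$. Only behaviours of order below $m$ need to be enumerated. The tables $\gamma(E)$ and the sets $\mathrm{Calls}_\gamma(E,c)$ are computed bottom-up on subterms, in time $\exp_{m-1}(\mathrm{poly})$. Each round of the computation of $\beta$, except the last, adds a probe to some table. So $\beta$ and the context graph can be computed, and the bad nodes found, in time $\exp_{m-1}(\mathrm{poly})$.

*Lower bound.* We use the following result of Kobayashi and Ong (2011). For $m\ge2$, it is $(m-1)$-EXPTIME-hard to decide whether the tree generated by a given order-$m$ recursion scheme has a node labelled by a given terminal $e$. Their order of types is the one we use for erased types.

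Given a scheme with start symbol $\mathit{start}$, regard its terminals and non-terminals as defined constants. Take the following rules, where $\mathit{goal}:o$ is new:

- $F\,\bar R\leftarrow E$ for each rewrite rule $F\,\bar R\to E$;
- $a\,R_1\cdots R_r\leftarrow R_i$ for each terminal $a$ of arity $r$ and each $1\le i\le r$;
- $e\,\bar R\leftarrow\mathit{goal}$ and $\mathit{goal}\leftarrow{\sim}\mathit{goal}$.

Write $q\,\bar t\Rightarrow E[\bar t/\bar R]$ for head rewriting of closed terms by a positive rule. The tree has a node labelled $e$ exactly when $\mathit{start}\Rightarrow^*\mathit{goal}$. We show that this holds exactly when the node of $\mathit{start}$ is bad. This suffices, because deterministic time classes are closed under complement.

Suppose first that the node is bad. By induction on types, say that a closed term $t$ *performs* $v$ if the following holds. Whenever closed terms $\bar u$ perform $c$ and $(i,\varepsilon,b)\in v(c)$, we have $\varepsilon=+$, and $t\,\bar u\Rightarrow^*u_i\,\bar w$ for some $\bar w$ that performs $b$. This property is downward closed in $v$ and is preserved by application.

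Replace the symbols of a term $E$ by closed terms that perform $\gamma$, and let $\bar u$ perform $c$. Then every $(h,\varepsilon,b)\in\mathrm{Calls}_\gamma(E,c)$ has $\varepsilon=+$ and satisfies $E\,\bar u\Rightarrow^*h\,\bar w$ for some $\bar w$ that performs $b$. This follows by induction on $E$. The first clause of Definition 5.2 needs no rewriting. In the second, the head performs its probe and the induction hypothesis applies to the probed argument.

By induction on $s$, each constant $q$ therefore performs $\beta^s(q)$; for $\mathit{goal}$ this is trivial, as it has no arguments. Follow any path from $\mathit{start}$, up to its first visit to $\mathit{goal}$. All its edges are positive, and for each of its nodes $(q,c)$ we have $\mathit{start}\Rightarrow^*q\,\bar u$ for some $\bar u$ that performs $c$. Since some path from $\mathit{start}$ has a negative edge, it follows that $\mathit{start}\Rightarrow^*\mathit{goal}$.

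For the converse, say that a closed term $t:o$ *hits* if $\mathrm{Calls}_\beta(t)$ contains a triple $(q,\varepsilon,b)$ such that the node $(q,b)$ reaches $\mathit{goal}$. The term $\mathit{goal}$ hits. We show that if $q\,\bar t\Rightarrow E[\bar t/\bar R]$ and the right-hand term hits, then so does the left-hand term.

Let $c$ be the tuple of behaviours of $\bar t$, and put $\gamma=(\beta,c)$. For every context $c_0$, and ignoring signs, each call in $\mathrm{Calls}_\beta(E[\bar t/\bar R],c_0)$ is of one of two kinds:

1. a call of a defined constant in $\mathrm{Calls}_\gamma(E,c_0)$;
2. a call in $\mathrm{Calls}_\beta(t_i,b)$, for some $(R_i,\varepsilon,b)\in\mathrm{Calls}_\gamma(E,c_0)$.

This follows by induction on terms $E$ of any type, since substitution preserves the behaviours of subterms. If the head of $E$ is a constant, the head call is unchanged and the other calls are covered by induction. If $E=R_i\,E_1\cdots E_r$, the head call and the calls through the arguments inside $t_i$ form $\mathrm{Calls}_\beta(t_i,\hat c_0)$. The remaining calls pass through probes of $c_i(\hat c_0)$ into the $E_j$, and are covered by induction.

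A call of the first kind gives a successor of $(q,c)$, and $(q,+,c)\in\mathrm{Calls}_\beta(q\,\bar t)$. For a call of the second kind we have $(i,\varepsilon,b)\in\beta(q)(c)$, so the call itself belongs to $\mathrm{Calls}_\beta(q\,\bar t)$, up to sign. In both cases $q\,\bar t$ hits.

Hence $\mathit{start}\Rightarrow^*\mathit{goal}$ implies that $\mathit{start}$ hits. Its node then reaches the negative loop at $\mathit{goal}$, and so it is bad. ∎
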